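# Random Rotations for Euclidean Contraction Analysis with the Mixed Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed Jacobian of Harapanahalli and Coogan encloses the error about a known trajectory in a linear differential inclusion built along an element-wise path. We determine, up to absolute constants, how conservative it can be in the Euclidean norm when the coordinates of the path are chosen optimally. Consider a $C^3$ vector field on $\mathbb R^n$ whose Jacobian, on the unit ball about the reference point, stays within distance $1$ of its central value. Suppose its second and third derivatives are bounded there by $\kappa$ and $\kappa^2$, where $\kappa\ge1$. Classical contraction analysis then adds at most $1$ to the rate of the linearization. With the best ordering of the variables, the mixed Jacobian adds order $\kappa\ln(en/\kappa^2)$ in the worst case if $\kappa\le\sqrt n$, and order $\sqrt n$ otherwise. With the best basis, the worst case has order $\sqrt{\min\{n,\ln(e\kappa)\}}$. A uniformly random orthonormal basis attains this order with probability at least $1-e^{-n}$. For polynomial fields of degree $d\ge2$, its cost is $O(\sqrt{\ln d})$ in every dimension. The upper bounds concern exact mixed Jacobian sets, not their interval hulls.

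## I. Introduction

Contraction theory bounds the distance between trajectories of a nonlinear system through the logarithmic norms of its linearizations [1], [2]. In reachability analysis, one of the two trajectories is usually known from simulation [3]. Harapanahalli and Coogan [4] exploit this with a linear differential inclusion (LDI) built from *mixed Jacobian matrices*, which originate in interval analysis [5]. Their LDI has since been used to propagate ellipsoids [6] and to verify invariant sets of hybrid systems [7].

Let $\dot x=f(x)$, and let $x'$ be the known trajectory. The $j$th column of a mixed Jacobian is $\partial f/\partial x_j$, evaluated on the $j$th leg of a path that moves from $x'$ to $x$ one coordinate at a time. On a box, the resulting rate is never worse than the classical one if the norm is $\ell_1$, or if both matrix sets are replaced by their interval hulls [4, Thm. 3, Cor. 1]. No such comparison is given for the exact sets in the Euclidean norm, which is the norm used for ellipsoids. It is also noted in [4, Rem. 5] that the path may use any ordering of the variables, or any basis.

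In this note, we ask how much the element-wise path can lose in the Euclidean norm, and how much of that loss a choice of coordinates can recover. We work on the unit ball and normalize $f$ so that
$$\|Df(x)-Df(0)\|\le1,\qquad \|D^2f(x)\|\le\kappa,\qquad \|D^3f(x)\|\le\kappa^2,$$
with $\kappa\ge1$. The *excess* of a matrix set is the supremum of $\mu_2(M-Df(0))$ over its members. With $\bar\kappa=\min\{\kappa,\sqrt n\}$, we prove that the worst-case excess has the following orders.

| Matrix set | Worst-case excess, up to absolute constants |
|---|---|
| Jacobians | $1$ |
| Mixed Jacobians, given or best ordering | $\bar\kappa\ln(en/\bar\kappa^2)$ |
| Mixed Jacobians, best basis or random orthonormal basis | $\sqrt{\min\{n,\ln(e\kappa)\}}$ |

Thus a search over all $n!$ orderings gains only a constant factor in the worst case. One random rotation, drawn without knowledge of $f$, gives a bound independent of the dimension. At $\kappa=\sqrt n$, it reduces the order from $\sqrt n$ to $\sqrt{\ln(en)}$.

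The closest earlier results we know concern triangular truncation of a single matrix. Truncation can increase the spectral norm by a factor of order $\ln n$ [8], a fact used in the analysis of coordinate descent [9]. Oswald and Zhou, following a suggestion of Kashin, showed that a suitable permutation removes this factor for any Hermitian matrix [10, Thm. 3]. Mixed Jacobians are a nonlinear analogue of triangular truncations, and we show that permutations no longer suffice for them. Our main result, the bound for rotations, adapts the forward–backward martingale idea from stochastic calculus [11], [12].

Section II defines the LDI in a general basis. Section III treats permutations. Section IV proves the bound for random rotations and its optimality. Section V applies it to ellipsoidal tubes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, and $e_1,\dots,e_n$ for the standard basis. The induced norm of a matrix or multilinear map is $\|\cdot\|$, and $\mu_2(A)=\lambda_{\max}((A+A^T)/2)\le\|A\|$. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $a\asymp b$ means $b/C\le a\le Cb$. A *Haar matrix* is a uniformly distributed orthogonal matrix.

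We use two standard covering facts [13, Ch. 4].

- An $\varepsilon$-separated subset of a ball of radius $R\ge\varepsilon$ in an $m$-dimensional normed space has at most $(3R/\varepsilon)^m$ points.
- There is a set $\mathcal S$ of at most $9^n$ unit vectors such that $\|A\|\le2\max_{u,v\in\mathcal S}u^TAv$ for every $A\in\mathbb R^{n\times n}$.

### B. The Mixed Jacobian LDI in an Arbitrary Basis

For $z\in\mathbb R^n$ and $s\in[0,1]^n$, put
$$p_j=\sum_{i\le j}z_ie_i,\qquad q_j=p_{j-1}+s_jz_je_j,\qquad t_j=|p_j|^2, \tag{1}$$
with $p_0=0$. The $p_j$ are the corners of the element-wise path from $0$ to $z$, and $q_j$ lies on its $j$th leg.

**Definition 1** (Mixed Jacobian in a basis). Let $f:\mathbb R^n\to\mathbb R^n$ be differentiable and $T=[b_1\cdots b_n]$ be invertible. Given $x,y\in\mathbb R^n$, set $z=T^{-1}(x-y)$. The matrix $M_y^Tf(x,s)$ is defined by
$$M_y^Tf(x,s)\,b_j=Df(y+Tq_j)\,b_j,\qquad j=1,\dots,n.$$

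The superscript on $M_y$ always names the basis. The identity gives the matrix of [4, Def. 1], and permutation matrices reorder the variables. In these coordinates, [4, Thms. 1 and 2] read as follows. If $x,x'$ are trajectories in a set $X$ of a $C^1$ system, then
$$\dot x-\dot x'\in\overline{\operatorname{co}}\big(M^T_{x'(t)}f(X,[0,1]^n)\big)(x-x').$$
If all these matrices have $\mu_2\le c$, then $|x(t)-x'(t)|\le e^{ct}|x(0)-x'(0)|$.

**Definition 2** (Excess). For $\kappa\ge1$, let $\mathcal F_n(\kappa)$ be the set of $C^3$ maps $f:\mathbb R^n\to\mathbb R^n$ such that, for every $x\in\mathcal B$,
$$\|Df(x)-Df(0)\|\le1,\qquad\|D^2f(x)\|\le\kappa,\qquad\|D^3f(x)\|\le\kappa^2.$$
The *excess* of $f$ in the basis $T$ is
$$\Lambda(f,T)=\sup_{x\in\mathcal B,\ s\in[0,1]^n}\mu_2\big(M_0^Tf(x,s)-Df(0)\big).$$

The rate given by the mixed Jacobians is at most $\mu_2(Df(0))+\Lambda(f,T)$, with equality when $Df(0)$ is a multiple of the identity. The classical rate is at most $\mu_2(Df(0))+1$.

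## III. The Mixed Jacobian under Permutations of the State

The next Theorem shows that one vector field can be as bad as possible, up to a constant, in every ordering at once.

**Theorem 1.** *Let $\kappa\ge1$, $\bar\kappa=\min\{\kappa,\sqrt n\}$, and $\Gamma=\bar\kappa\ln(en/\bar\kappa^2)$.*

*i) For every $f\in\mathcal F_n(\kappa)$, orthogonal $U$, $x\in\mathcal B$, and $s\in[0,1]^n$,*
$$\|M_0^Uf(x,s)-Df(0)\|\le\min\{\sqrt n,\,C\Gamma\}.$$

*ii) If $n\ge128$, there is $f\in\mathcal F_n(\kappa)$ with $f(0)=0$ and $Df(0)=0$ that has the following property. For every permutation matrix $\Pi$, some $M_0^\Pi f(x,s)$ with $x\in\mathcal B$ has a real eigenvalue at least $\Gamma/C$.*

*Proof.* Regarding (i), put $G(q)=(Df(Uq)-Df(0))U$. We must bound $|\sum_jv_jG(q_j)e_j|$ for unit $v$. The bound $\sum_j|v_j|\le\sqrt n$ is immediate, so suppose $\kappa\le\sqrt n$. We use the dyadic splitting of Rademacher and Menshov. With $m=\lceil\log_2(n/\kappa^2)\rceil$ and $j_a=2^a\lfloor(j-1)/2^a\rfloor$,
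$$G(q_j)=[G(q_j)-G(p_{j-1})]+\sum_{a=0}^{m-1}[G(p_{j_a})-G(p_{j_{a+1}})]+G(p_{j_m}).$$
The first bracket contributes at most $\kappa\sum_j|z_jv_j|\le\kappa$.

For fixed $a$, split the indices into consecutive blocks $Q$ of length $2^{a+1}$, the last possibly shorter. The $a$th bracket vanishes on the first $2^a$ indices of $Q$. On the others it is a single matrix of norm at most $\kappa|z_Q|$, where $z_Q$ is the restriction of $z$ to $Q$. It therefore contributes at most $\kappa\sum_Q|z_Q||v_Q|\le\kappa$.

The last term is constant on each of $\lceil n/2^m\rceil\le2\kappa^2$ blocks and has norm at most $1$, so it contributes at most $\sqrt2\kappa$. The total is at most $\kappa(m+1+\sqrt2)\le C\Gamma$.

Regarding (ii), we place a separate chain of bumps for each possible final segment of the ordering. The earlier coordinates then steer the path to the right chain. Set
$$K=\lceil\bar\kappa^2/128\rceil,\quad k=\big\lfloor\tfrac13\sqrt{n/K}\big\rfloor,\quad N=K(2k+1),\quad\varepsilon=\frac1{100\sqrt K}.$$
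Then $K\le\min\{n/64,2\bar\kappa^2\}$, $k\ge2$, and $N\le\sqrt{nK}\le n/8$.

*Placing the bumps.* Let $\tau$ be an ordered list of $N$ distinct coordinates. Divide it into $K$ consecutive blocks, and label the coordinates of each block $\sigma,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ in order. Let $w_\tau$ vanish outside $\tau$ and have entries
$$\sigma=2\varepsilon,\qquad\alpha_i=\varepsilon/(2\sqrt k),\qquad\beta_i=0$$
in every block. Then $|w_\tau|^2=17K\varepsilon^2/4<1/4$.

We will choose a vector $a_\tau$ supported outside $\tau$, with $|a_\tau|\le1/2$. For $l=1,\dots,K$, let the center $o_{\tau,l}$ be $a_\tau$ plus the part of $w_\tau$ up to and including the $\sigma$ coordinate of block $l$. Centers with the same $\tau$ are at distance at least $2\varepsilon$ from each other and from $0$.

Choose the $a_\tau$ one at a time so that all centers are $2\varepsilon$-separated. It suffices that $a_\tau$ avoid the $2\varepsilon$-balls about the projections of the earlier centers onto the $n-N$ coordinates outside $\tau$. These cover at most a fraction $Kn^N(4\varepsilon)^{n-N}$ of the ball of radius $1/2$. The fraction is less than $1$, because
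$$\ln(Kn^N)\le2\sqrt{nK}\Big(\ln K+\ln\frac nK\Big)\le\frac n4\ln K+\frac{4n}e<\frac n2\ln(25\sqrt K)\le(n-N)\ln\frac1{4\varepsilon}.$$

*Defining the field.* Using the coordinates of block $l$ of $\tau$, let
$$H_{\tau,l}(\xi)=\sum_{i\ne j}\frac{\xi_{\alpha_i}\xi_{\beta_j}}{j-i}.$$
Hilbert's inequality [14, Thm. 294] states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Hence $\|D^2H_{\tau,l}\|\le\pi$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The first three derivatives of $\Phi_{\tau,l}(\xi)=\chi(|\xi|^2)H_{\tau,l}(\xi)$ have norm at most $C$.

Let $u_\tau$ be the unit vector with entries $1/\sqrt{Kk}$ on the $\beta$ coordinates of $\tau$, and set
$$f_0(x)=\sum_{\tau,l}\varepsilon\,\Phi_{\tau,l}\Big(\frac{x-o_{\tau,l}}\varepsilon\Big)u_\tau.$$
The supports of the summands have disjoint interiors and avoid the origin. Thus $\|D^if_0\|\le C\varepsilon^{1-i}$ for $i=1,2,3$. Since $1/\varepsilon\le C\kappa$, the field $f=f_0/C$ belongs to $\mathcal F_n(\kappa)$ for a suitable $C$, and it vanishes near $0$.

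*Finding the eigenvalue.* Given an ordering, let $\tau$ list its last $N$ coordinates, and take $x=a_\tau+w_\tau\in\mathcal B$. On the leg for $\beta_j$ in block $l$, the path sits at $o_{\tau,l}+\varepsilon\xi$. Here $\xi_{\alpha_1}=\dots=\xi_{\alpha_j}=1/(2\sqrt k)$ and all other entries vanish, so $|\xi|^2\le1/4$. The corresponding column of $M_0^\Pi f_0(x,s)$ is
$$\frac1{2\sqrt k}\Big(\sum_{i<j}\frac1{j-i}\Big)u_\tau.$$
Consequently $u_\tau$ is an eigenvector, with eigenvalue at least
$$\frac{\sqrt K}{2k}\sum_{j=1}^k\ln j\ge\frac{\sqrt K}4\ln k.$$
Finally, $\sqrt K\ge\bar\kappa/12$ and $en/\bar\kappa^2\le2en/K\le18e(k+1)^2\le k^9$. The eigenvalue is therefore at least $\Gamma/C$. ∎

**Remark 1** (Connection to triangular truncation). If $f(x)=\frac12(x^TSx)e_1$ with $S$ symmetric, then the mixed Jacobian at $s=0$ is $e_1x^TS_+$, where $S_+$ is the strictly upper triangular part of $S$. Part (i) thus extends the classical logarithmic bound [8] by the usual dyadic argument. For such fields, [10, Thm. 3] supplies an ordering with excess at most $C\|S\|$. Part (ii) rules this out for general fields, even when $\kappa=1$.

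## IV. The Mixed Jacobian in a Random Basis

### A. A Martingale Decomposition of the Element-Wise Path

Let $U$ be a Haar matrix. When $s=0$, the point at which the $j$th column is evaluated depends only on $Ue_1,\dots,Ue_{j-1}$. A linear combination of the columns of $(M_0^Uf-Df(0))U$ is then a martingale sum, which the following Lemma controls.

**Lemma 1.** *Let $n\ge6$, let $U$ be a Haar matrix, and let $\preceq$ be a total order on $\{1,\dots,n\}$. Fix subspaces $V_j$ of dimension at most $2$ and vectors $\zeta_j$ such that*
$$\|[\zeta_1\cdots\zeta_n]\|\le L,\qquad\zeta_j\perp V_i\ \text{ whenever }i\preceq j.$$
*Let $\psi_j\in\mathbb R^n$ be a Borel function of the restriction of $U$ to $V_j$. Suppose $|\psi_j|\le\sigma_j$ for constants with $\sum_j\sigma_j^2\le\sigma^2$. Then, for $\lambda>0$,*
$$\Pr\Big(\sum_j\langle\psi_j,U\zeta_j\rangle>\lambda L\sigma\Big)\le e^{-n\lambda^2/48}.$$

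*Proof.* Split the indices into $12$ groups, possibly empty, each of size at most $n/6$. Fix a group $J$ and let $S_J$ be its part of the sum.

Choose an orthonormal basis $w_1,\dots,w_m$ of the span of all $V_j$ and $\zeta_j$ with $j\in J$. Choose it so that, for each $j\in J$, an initial segment spans $\sum_{i\in J,\,i\preceq j}V_i$. Note that $m\le n/2$. We have
$$S_J=\sum_{l=1}^m\langle\eta_l,Uw_l\rangle,\qquad\eta_l=\sum_{j\in J}\langle\zeta_j,w_l\rangle\psi_j.$$
If $\langle\zeta_j,w_l\rangle\ne0$, then $V_j\subseteq\operatorname{span}(w_1,\dots,w_{l-1})$. Hence $\eta_l$ is determined by $Uw_1,\dots,Uw_{l-1}$. The coefficient matrix has norm at most $L$, so $\sum_l|\eta_l|^2\le L^2\sum_{j\in J}\sigma_j^2$.

Given its predecessors, $Uw_l$ is uniform on the unit sphere of a subspace of dimension $d\ge n/2$. A coordinate of such a vector is symmetric, and its even moments are at most those of a centered Gaussian of variance $1/d$. The conditional expectation of $e^{t\langle\eta_l,Uw_l\rangle}$ is therefore at most $e^{t^2|\eta_l|^2/n}$. Iterating gives $\mathbb E\exp(tS_J-t^2\sum_l|\eta_l|^2/n)\le1$, and so
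$$\mathbb Ee^{tS_J}\le\exp\Big(t^2L^2\sum_{j\in J}\sigma_j^2/n\Big).$$
Hölder's inequality over the $12$ groups yields $\mathbb Ee^{t\sum_JS_J}\le e^{12t^2L^2\sigma^2/n}$. Markov's inequality with the optimal $t$ completes the proof. ∎

For general $s$, the point $Uq_j$ depends on the direction $Ue_j$ itself, so Lemma 1 does not apply with $\zeta_j=e_j$. The key step is to split $e_j$ into a small drift and five pieces to which it does apply. One piece reads the path forward, one reads it backward, and three read it from the longest leg to the shortest.

**Lemma 2.** *Let $z$ have no zero entries, let $s\in[0,1]^n$, and define $q_j,t_j$ by (1). There is a decomposition*
$$e_j=d_j+\sum_{\nu=1}^5\zeta_j^\nu,\qquad j=1,\dots,n,$$
*and there are total orders $\preceq_1,\dots,\preceq_5$, such that*

*i) $|d_j|^2\le2z_j^2/t_j$;*

*ii) $\zeta_j^\nu\perp q_i$ whenever $i\preceq_\nu j$;*

*iii) $\|[\zeta_1^\nu\cdots\zeta_n^\nu]\|\le C$ for every $\nu$.*

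*Proof.* Let $I_j=(t_{j-1},t_j)$, an interval of length $z_j^2$. Embed $\mathbb R^n$ isometrically in $L^2(\mathbb R)$ by identifying $e_j$ with $z_j^{-1}\mathbf 1_{I_j}$. Then
$$q_j=\mathbf 1_{(0,t_{j-1})}+s_j\mathbf 1_{I_j}.$$
It is enough to find the decomposition in $L^2(\mathbb R)$, since orthogonal projection onto the copy of $\mathbb R^n$ preserves all the required properties.

If $z_j^2>t_{j-1}$, take $d_j=e_j$ and $\zeta_j^\nu=0$ for every $\nu$. Then (i) holds because $t_j<2z_j^2$.

For every other $j$, let $e_j^+$ and $e_j^-$ be the translates of $e_j$ by $z_j^2$ to the right and to the left. Define
$$d_j=\frac{s_jz_j}{t_{j-1}}\mathbf 1_{(0,t_{j-1})},\qquad\zeta_j^1=(1-s_j)e_j^+,\qquad\zeta_j^2=s_je_j^--d_j,$$
$$g_j=e_j-(1-s_j)e_j^+-s_je_j^-.$$
These four functions sum to $e_j$. Since $t_j\le2t_{j-1}$, (i) holds.

The function $\zeta_j^1$ is supported to the right of $t_j$, so it is orthogonal to $q_i$ for $i\le j$. The function $\zeta_j^2$ has integral zero and is supported in $(0,t_{j-1})$, where $q_i=1$ for $i\ge j$. This gives (ii) for $\nu=1,2$, with the natural order and its reverse.

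The function $g_j$ has integral zero and is supported in
$$\hat I_j=(t_{j-1}-z_j^2,\ t_j+z_j^2)\subseteq(0,\infty).$$
We have $\langle g_j,q_j\rangle=s_jz_j-s_jz_j=0$. Also $g_j\perp q_i$ whenever $I_i\cap\hat I_j=\emptyset$, since $q_i$ is then constant on $\hat I_j$.

On each side of $I_j$, at most one interval $I_i$ of length at least $z_j^2$ meets $\hat I_j$. List all indices by nonincreasing interval length. We can then color them greedily with colors $3,4,5$, so that $j$ differs in color from every earlier $i$ for which $I_i$ meets $\hat I_j$. For $\nu=3,4,5$, put $\zeta_j^\nu=g_j$ if $j$ has color $\nu$ and $z_j^2\le t_{j-1}$, and put $\zeta_j^\nu=0$ otherwise. Let $\preceq_\nu$ list the indices of color $\nu$ first, in the order just used. This proves (ii).

For (iii), let $\varphi\in L^2(\mathbb R)$. Let $\varphi^*(t)$ be the supremum of the averages of $|\varphi|$ over intervals containing $t$. The Hardy–Littlewood maximal inequality states that $\|\varphi^*\|_2\le C\|\varphi\|_2$ [15, Ch. I]. Suppose $z_j^2\le t_{j-1}$, and let $\eta$ be any of $e_j,e_j^+,e_j^-,d_j$. Then
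$$|\langle\varphi,\eta\rangle|\le2|z_j|\varphi^*(t)\qquad\text{for all }t\in I_j.$$
Indeed, the smallest interval containing both $I_j$ and the interval on which $\eta$ is supported is at most twice as long as the latter. Therefore
$$\sum_j\langle\varphi,\zeta_j^\nu\rangle^2\le C\sum_j\int_{I_j}(\varphi^*)^2\le C\|\varphi\|_2^2,$$
which is (iii). ∎

**Remark 2** (Connection to stochastic calculus). Combining a forward martingale with a time-reversed one goes back to Lyons and Zheng [11]. Föllmer, Protter, and Shiryaev [12] use time reversal to integrate rough functions of Brownian motion, and $d_j$ is the analogue of the drift of reversed Brownian motion. Those two directions suit the endpoints $s_j\in\{0,1\}$. The three further orders allow arbitrary points on legs of arbitrary lengths.

### B. A Dimension-Free Bound

We now state the main result. It is uniform in the reference point, so the basis can be drawn before the trajectory is known.

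**Theorem 2.** *Let $Y\subseteq\mathbb R^n$ be a nonempty convex set contained in a ball of radius $R\ge0$. Suppose $f(y+\cdot)\in\mathcal F_n(\kappa)$ for every $y\in Y$. Let $U$ be a Haar matrix and $\theta\ge1$. With probability at least $1-e^{-\theta n}$,*
$$\|M_y^Uf(x,s)-Df(y)\|\le C\sqrt{\theta+\ln\kappa+\ln(1+R)}$$
*simultaneously for all $y\in Y$, $x\in y+\mathcal B$, and $s\in[0,1]^n$.*

*Proof.* By Theorem 1(i), we may assume $n\ge6$. Put $\ell=\theta+\ln\kappa+\ln(1+R)$.

Let $\Omega$ be the set of triples $\omega=(y,z,h)$ with $y\in Y$, $z\in\mathcal B$, and $h_j=s_jz_j$ for some $s\in[0,1]^n$. Equip it with the distance induced by the norm $\max\{|y|,|z|,|h|\}$. This set does not depend on $U$. Let $E(\omega)$ be the matrix with columns
$$\big(Df(y+Uq_j)-Df(y)\big)Ue_j.$$
Since $E(\omega)=(M_y^Uf(y+Uz,s)-Df(y))U$, we must bound $\sup_\Omega\|E\|$. By continuity, it suffices to consider the dense subset $\Omega^\circ$ on which $z$ has no zero entries. Write $E_0(\omega)=E(y,z,0)$ and $\Delta=E-E_0$.

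*Step 1: one path.* Fix $\omega\in\Omega^\circ$ and unit vectors $u,v$. Then
$$u^TE(\omega)v=\sum_j\langle\psi_j,Ue_j\rangle,\qquad\psi_j=v_j\big(Df(y+Uq_j)-Df(y)\big)^Tu.$$
The vector $\psi_j$ depends only on $Uq_j$, and $|\psi_j|\le|v_j|\min\{1,\kappa\sqrt{t_j}\}$.

Insert the decomposition of Lemma 2. By Cauchy–Schwarz, and because $z_j^2=t_j-t_{j-1}$, the drift satisfies
$$\Big|\sum_j\langle\psi_j,Ud_j\rangle\Big|^2\le2\sum_jz_j^2\min\{t_j^{-1},\kappa^2\}\le2\int_0^1\min\{t^{-1},\kappa^2\}\,dt=2+4\ln\kappa\le4\ell.$$
Lemma 1 applies to each of the five other sums, with $V_j=\operatorname{span}(q_j)$ and $\sigma=1$. For a suitable $C$, we obtain
$$\Pr\big(u^TE(\omega)v>2\sqrt\ell+C\lambda\big)\le5e^{-8n\lambda^2}.$$
A union bound over the at most $81^n$ pairs $u,v\in\mathcal S$ gives, for $\lambda\ge1$,
$$\Pr\big(\|E(\omega)\|>4\sqrt\ell+C\lambda\big)\le e^{-n\lambda^2}. \tag{2}$$

*Step 2: two paths.* Fix $\omega,\tilde\omega\in\Omega$ at distance $\delta$. On the convex set $Y+\mathcal B$, the map $Df$ is $\kappa$-Lipschitz and $D^2f$ is $\kappa^2$-Lipschitz. Hence
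$$u^T\big(E_0(\omega)-E_0(\tilde\omega)\big)v=\sum_j\langle\psi_j,Ue_j\rangle,$$
where now $|\psi_j|\le3\kappa\delta|v_j|$ and $\psi_j$ depends only on $Up_{j-1}$ and $U\tilde p_{j-1}$. Apply Lemma 1 with $V_j=\operatorname{span}(p_{j-1},\tilde p_{j-1})$, $\zeta_j=e_j$, and the natural order. The same union bound gives, for $\lambda\ge1$,
$$\Pr\big(\|E_0(\omega)-E_0(\tilde\omega)\|>C\kappa\delta\lambda\big)\le e^{-n\lambda^2}. \tag{3}$$

The $j$th column of $\Delta(\omega)$ is
$$\int_0^{h_j}D^2f\big(y+Up_{j-1}+aUe_j\big)[Ue_j,Ue_j]\,da.$$
Compare it with the corresponding integral for $\tilde\omega$. Where the ranges of integration overlap, the integrands differ by at most $2\kappa^2\delta$. The remaining parts have total length $|h_j-\tilde h_j|$, and the integrands there have norm at most $\kappa$. The columns thus differ by at most $2\kappa^2\delta|h_j|+\kappa|h_j-\tilde h_j|$. Using the Frobenius norm, we get for every $U$
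$$\|\Delta(\omega)-\Delta(\tilde\omega)\|\le3\kappa^2\delta. \tag{4}$$

*Step 3: all paths.* We use a standard chaining argument [13, Ch. 8]. For $k\ge0$, let $\varepsilon_k=2^{-k}\kappa^{-2}$, and let $\mathcal N_k$ be a maximal $\varepsilon_k$-separated subset of $\Omega^\circ$. Then
$$|\mathcal N_k|\le\big(3(1+R)/\varepsilon_k\big)^{3n}\le e^{6n(\ell+k)}.$$
Put $\lambda_k=\sqrt{14(\ell+k)}$. Apply (2) with $\lambda_0$ to every point of $\mathcal N_0$. For each $k\ge1$, apply (3) with $\lambda_k$ to every pair in $\mathcal N_k\times\mathcal N_{k-1}$. The probability that any of these estimates fails is at most
$$\sum_{k\ge0}e^{-2n(\ell+k)}\le e^{-\theta n}.$$

Suppose none fails. Given $\omega\in\Omega^\circ$, choose $\omega_k\in\mathcal N_k$ within distance $\varepsilon_k$ of $\omega$. By continuity of $E_0$,
$$E(\omega)=E(\omega_0)+[\Delta(\omega)-\Delta(\omega_0)]+\sum_{k\ge1}[E_0(\omega_k)-E_0(\omega_{k-1})].$$
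The points $\omega_k$ and $\omega_{k-1}$ are within $3\varepsilon_k$ of each other. Together with (4), this gives
$$\|E(\omega)\|\le4\sqrt\ell+C\lambda_0+3+C\kappa\sum_{k\ge1}\varepsilon_k\lambda_k\le C\sqrt\ell.\qquad∎$$

### C. Optimality among All Bases

The factor $\sqrt{\ln\kappa}$ cannot be avoided, even by a nonorthogonal basis tailored to $f$.

**Theorem 3.** *For $n\ge1$ and $\kappa\ge1$, the field*
$$f(x)=\tfrac16\Big(\sqrt{|x|^2+\kappa^{-2}}-\kappa^{-1}\Big)e_1$$
*belongs to $\mathcal F_n(\kappa)$. For every invertible $T$,*
$$\Lambda(f,T)\ge\tfrac1{48}\sqrt{\min\{n,\ 1+\lfloor\log_4\kappa\rfloor\}}.$$

*Proof.* Let $w(x)=\sqrt{|x|^2+\kappa^{-2}}$. Then $\nabla w=x/w$ and $D^2w=(I-\nabla w\nabla w^T)/w$. One more differentiation gives $\|D^3w\|\le6/w^2$. Since $w\ge1/\kappa$, we have $f\in\mathcal F_n(\kappa)$. Also $Df(0)=0$.

Let $k=\min\{n,1+\lfloor\log_4\kappa\rfloor\}$. Rescaling the basis vectors does not change the mixed Jacobian. We may therefore take $|b_j|=1$ and choose their signs successively so that $|b_1+\dots+b_k|\le\sqrt k$.

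Set $z_j=\frac12 4^{j-k}$ for $j\le k$ and $z_j=0$ for $j>k$. Take $x=Tz$ and $s=(1,\dots,1)$. For $j\le k$, the point $y_j=Tq_j$ satisfies
$$|y_j-z_jb_j|\le z_j/3,\qquad|y_j|\le4z_j/3\le2/3.$$
In particular, the whole path lies in $\mathcal B$. Since $\kappa^{-1}\le2z_j$, we have $w(y_j)\le8z_j/3$, and hence $\langle\nabla w(y_j),b_j\rangle\ge1/4$.

The mixed Jacobian therefore has the form $e_1m^T$, with $\langle m,b_j\rangle\ge1/24$ for $j\le k$. Summing over $j$ gives $|m|\ge\sqrt k/24$. Replacing $x$ by $-x$ replaces $m$ by $-m$, so we may assume $m_1\ge0$. Then $\mu_2(e_1m^T)=(|m|+m_1)/2\ge\sqrt k/48$. ∎

**Corollary 1** (Best ordering and best basis). *For all $n\ge1$ and $\kappa\ge1$,*
$$\sup_{f\in\mathcal F_n(\kappa)}\min_\Pi\Lambda(f,\Pi)\asymp\bar\kappa\ln\frac{en}{\bar\kappa^2},\qquad\sup_{f\in\mathcal F_n(\kappa)}\inf_T\Lambda(f,T)\asymp\sqrt{\min\{n,\ln(e\kappa)\}},$$
*where $\Pi$ ranges over permutation matrices and $T$ over invertible matrices. For each fixed $f\in\mathcal F_n(\kappa)$, a Haar matrix satisfies the second upper bound with probability at least $1-e^{-n}$.*

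*Proof.* The upper bounds follow from Theorem 1(i) and from Theorem 2 with $Y=\{0\}$ and $\theta=1$. Since $\mu_2$ dominates every real eigenvalue, Theorem 1(ii) gives the first lower bound for $n\ge128$. Theorem 3 gives the second lower bound. It also gives the first for $n<128$, where $\Gamma$ is bounded. ∎

### D. Analytical Examples

**Example 1** (Every ordering fails). Take $f$ from Theorem 1(ii) with $\kappa=1$, and consider $\dot x=-ax+f(x)$ on $\mathcal B$. Fix $a$ to be a sufficiently large absolute constant. The classical test certifies the rate $-1$. By Theorem 2, so does the mixed Jacobian in a Haar basis, with probability at least $1-e^{-n}$.

For large $n$, however, every ordering produces a mixed Jacobian with a real eigenvalue at least $\ln(en)/C-a>0$. All $n!$ of these LDIs are unstable, so no choice of norm or Lyapunov function makes any of them a stability certificate.

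**Example 2** (Rotation beats the Jacobian). Let $\gamma$ be smooth and vanish on $(-\infty,0.99]$, with $0\le\gamma'\le1$ and $\gamma'(1)=1$. Consider
$$f(x)=-\tfrac12x+\gamma(x_1)e_1$$
on $\mathcal B$. The matrix $Df(e_1)$ has the eigenvalue $1/2$ and is a mixed Jacobian in every ordering. The classical test and all the permuted tests therefore fail.

For orthogonal $U$, put $a=U^Te_1$. Then $(M_0^Uf+\frac12I)U=e_1m^T$, where $m_j=\gamma'(\langle a,q_j\rangle)a_j$. If $j$ is the first index with $m_j\ne0$, then $\langle a,q_j\rangle>0.99$. This forces $\sum_{i>j}a_i^2<0.02$, and so
$$|m|^2\le0.02+\max_ja_j^2.$$
For $n\ge50$, any orthogonal $U$ with a constant first row certifies the rate $-0.3$. A Haar matrix does so with probability tending to $1$ as $n\to\infty$, since $\max_ja_j^2\to0$ in probability.

## V. Application to Ellipsoidal Tubes

In [6] and [7], the growth rate of a reachable ellipsoid is bounded by the logarithmic norm of $M-Df(x'(t))$ over an LDI. For the exact mixed Jacobian set, this is the excess studied above. An ellipsoid with fixed shape matrix $P\succ0$ becomes a ball in the coordinates $P^{1/2}x$, and we state the result in those coordinates.

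**Corollary 2** (One basis for all trajectories). *Let $f$ be $C^3$, and let $Y$ be a nonempty convex set contained in a ball of radius $R$. Suppose $r,\rho>0$ and $\kappa\ge1$ satisfy*
$$\|Df(x)-Df(y)\|\le\rho,\qquad r\|D^2f(x)\|\le\rho\kappa,\qquad r^2\|D^3f(x)\|\le\rho\kappa^2$$
*whenever $y\in Y$ and $|x-y|\le r$. With probability at least $1-e^{-n}$, a Haar matrix $U$ satisfies*
$$\sup_{|x-x'(t)|\le r,\ s\in[0,1]^n}\mu_2\big(M^U_{x'(t)}f(x,s)\big)\le\mu_2\big(Df(x'(t))\big)+C\rho\sqrt{\ln\big(e\kappa(1+R/r)\big)}$$
*for every trajectory $x'$ in $Y$ and every $t$. If $f$ is a polynomial of degree $d\ge2$, the first hypothesis implies the other two with $\kappa=d^2$.*

*Proof.* Apply Theorem 2 with $\theta=1$ to $w\mapsto f(rw)/(\rho r)$ and the set $Y/r$.

For the last statement we use Kellogg's inequality [16]: a real polynomial of degree at most $d$ that is bounded in absolute value by $1$ on $\mathcal B$ has gradient of norm at most $d^2$ there. For unit $u,v$, apply it to $w\mapsto u^T(Df(y+rw)-Df(y))v/\rho$, and then to the directional derivatives of this polynomial divided by $d^2$. ∎

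Under the same hypotheses, classical analysis guarantees the rate $\mu_2(Df(x'(t)))+\rho$. About an equilibrium of a polynomial system we may take $R=0$. The rotated mixed Jacobian then multiplies the correction $\rho$ by at most $C\sqrt{\ln d}$, whatever the number of states.

**Remark 3** (Scope). The LDI is valid in every basis, so an unlucky draw can weaken a certificate but cannot make it false. We have not optimized the constants. Our upper bounds do not cover the additional error of an interval overapproximation, and a dense rotation may destroy sparsity that interval methods exploit. Theorem 3 concerns the fixed Euclidean norm, whereas the eigenvalue in Theorem 1(ii) obstructs every norm.

## VI. Conclusion

We determined the worst-case Euclidean excess of the mixed Jacobian on a ball, up to absolute constants, for vector fields with bounded second and third derivatives. Reordering the variables does not improve its order. A random rotation makes the bound independent of the dimension, and no basis has a better worst-case order. Whether the third-derivative assumption can be removed from Theorem 2 remains open.
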